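# SHARP FALSE-SELECTION RATES FOR STOCHASTIC KRIGING WITH SAMPLE VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In offline-simulation-online-application, stochastic kriging (SK) models are fitted at $m$ random covariate points, with $n$ replications each, and are later used to select a design. When the noise variances are known, the integrated probability of false selection (IPFS) can decay almost exponentially in $m$. We prove that this rate is lost when SK uses sample variances. We assume normal noise, known kernels on a compact covariate space, and two regularity conditions, which we verify for periodic, Matérn and squared exponential kernels. For each fixed $n\ge4$, the IPFS then has exactly the order of the $(n-3)/2$-th moment of the known-variance mean squared error, so it decays only polynomially. For $n=3$ it has order $1/\log m$. The bounds hold uniformly in $n$, up to factors $e^{O(n)}$, provided $m$ exceeds the largest local effective dimension by a logarithmic factor. A fixed positive floor on the sample variances restores the exponential rate.

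## 1 INTRODUCTION

Staffing a hospital, routing traffic and choosing a treatment all depend on covariates that are observed when no time is left to simulate. Offline-simulation-online-application (OSOA), proposed by Shen, Hong, and Zhang (2017), moves the simulation ahead of the decision. Each of $k$ designs is simulated $n$ times at each of $m$ covariate points, and a metamodel is fitted for each design. Once the covariate is revealed, the design with the best prediction is selected.

Gao, Li, and Du (2019) studied this selection when the metamodel is stochastic kriging (SK) and the covariate points are random. Their measure is the integrated probability of false selection (IPFS). For fixed $n$ and kernel eigenvalues of order $\exp(-cl^\kappa)$, their Theorem 2 bounds the IPFS by

$$\text{(i)}\ \ \frac{\log^{1/\kappa}m}{m},\qquad \text{(ii)}\ \ \exp\big(-c\sqrt m\,\log^{-1/(2\kappa)}m\big),\qquad \text{(iii)}\ \ \exp\big(-cm\log^{-1/\kappa}m\big).$$

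Bounds (ii) and (iii) need normal noise and tail conditions on the mean squared error (MSE). Li, Gao, and Du (2023) gave proofs and treated more kernels.

These results concern a predictor that knows the noise variances. The standard implementation of SK substitutes sample variances (Ankenman, Nelson, and Staum 2010). With $n$ fixed, these estimates do not improve as $m$ grows. It is therefore natural to ask how much of (i)–(iii) extends to this *plug-in* predictor.

In this paper, we answer that question with matching lower and upper bounds. Under normal noise and the kernel conditions of Section 2, for every fixed $n\ge4$,

$$\text{plug-in IPFS}\ \asymp\ \max_i\ \mathrm E_{x^*}\big[\mathrm{MSE}_i(x^*)^{(n-3)/2}\big],$$

where $\mathrm{MSE}_i$ is the known-variance MSE of design $i$. For $n=3$ the order is $1/\log m$. We give an example that satisfies all seven assumptions of Gao et al. (2019). In it, the plug-in predictor violates bound (i) for $n=3,4$, attains it exactly for $n=5$, and violates (ii) and (iii) for every fixed $n\ge3$.

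The loss comes from a single covariate point whose sample variance is nearly zero. SK then almost interpolates the noisy sample mean there, and moves its predictions throughout a neighborhood. We show that no other mechanism has a larger order. For $n\ge6$, our upper bound requires neither of the two regularity conditions. We also show that a fixed floor on the sample variances recovers a bound of the form (iii).

Two lines of earlier work are relevant. The first is regression with estimated weights. The closest result is due to Carroll and Cline (1988), for linear models of fixed dimension. They showed that weighting by sample variances is inconsistent for $n=2$, slower than the usual rate for $3\le n\le5$, and asymptotically normal with inflated variance for $n\ge6$. For SK, Ankenman et al. (2010) proved that the plug-in predictor is unbiased under normal noise. Wang and Chen (2016), Binois, Gramacy, and Ludkovski (2018) and Zhang and Chen (2022) studied smoothed variance estimates and error bands. We know of no earlier false-selection rate for plug-in SK. Our result differs from the central-limit theory, since the IPFS remains polynomial however large the fixed $n$ is. The explanation by one extreme observation is familiar from heavy-tailed sums (Nagaev 1979).

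The second line is the large-deviations analysis of ranking and selection. Glynn and Juneja (2004) obtained exponential rates for sample means. Cakmak, Gao, and Zhou (2022) obtained them for Gaussian process models with finitely many contexts. Here the covariate space is continuous and the number of estimated variances grows with the budget.

## 2 PROBLEM STATEMENT

We use the following notation:

- $k\ge2$: number of designs;
- $P_X$: covariate distribution, with support $\mathcal X\subset\mathbb R^d$;
- $\mathbf X_m=\{x_1,\dots,x_m\}$: independent draws from $P_X$;
- $y_i(x)=\mathbf f_i(x)^\top\beta_i+M_i(x)$: mean of design $i$, with $q\ge0$ known regressors and a centered Gaussian process $M_i$ with kernel $\Sigma_i$;
- $y_i(x_j)+\varepsilon_{il}(x_j)$, $l=1,\dots,n$: simulation outputs;
- $\overline Y_{ij}$, $S_{ij}^2$: their sample mean and unbiased sample variance;
- $\mathbf F_i$: the $m\times q$ matrix with rows $\mathbf f_i(x_j)^\top$.

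The SK predictor is

$$\widehat y_i(x)=\mathbf f_i(x)^\top\widehat\beta_i+\Sigma_i(\mathbf X_m,x)^\top\Sigma_{y,i}^{-1}(\overline{\mathbf Y}_i-\mathbf F_i\widehat\beta_i),\tag{1}$$

where $\widehat\beta_i=(\mathbf F_i^\top\Sigma_{y,i}^{-1}\mathbf F_i)^{-1}\mathbf F_i^\top\Sigma_{y,i}^{-1}\overline{\mathbf Y}_i$ and $\Sigma_{y,i}=\Sigma_i(\mathbf X_m,\mathbf X_m)+\Sigma_{\varepsilon,i}$. The *oracle* predictor takes $\Sigma_{\varepsilon,i}=\mathrm{diag}(\sigma_i^2(x_j)/n)$, and $\mathrm{MSE}_i(x)$ denotes its MSE. The *plug-in* predictor takes $\Sigma_{\varepsilon,i}=\mathrm{diag}(S_{ij}^2/n)$.

The selected design $\widehat i(x)$ minimizes $\widehat y_i(x)$. It is arbitrary if some $\mathbf F_i$ is rank deficient. For a fixed indifference-zone parameter $\Delta>0$, define for the plug-in predictor

$$\mathrm{PFS}(x)=\Pr\Big(y_{\widehat i(x)}(x)-\min_iy_i(x)\ge\Delta\Big),\qquad \widehat{\mathcal P}=\int\mathrm{PFS}\,dP_X.$$

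Here $\Pr$ and $\mathrm E$ average over the $M_i$ and the noise, given $\mathbf X_m$. The same measure for the oracle predictor is $\mathcal P$. We also set

$$\mathcal M_p=\max_i\int\mathrm{MSE}_i^{\,p}\,dP_X.$$

Thus $\mathcal P$ and $\mathcal M_1$ are the IPFS and the maximal integrated MSE of Gao et al. (2019).

Let $\mathbb H_i$ be the reproducing kernel Hilbert space of $\Sigma_i$. On $\mathbb G_i=\mathbb H_i+\mathrm{span}(\mathbf f_i)$, define the Hilbert seminorm

$$|g|=\min\{\|h\|_{\mathbb H_i}:g-h\in\mathrm{span}(\mathbf f_i)\}.$$

For $T\ge1$, put $\|g\|_T^2=T\int g^2dP_X+|g|^2$ and

$$v_{i,T}(x)=\sup_{\|g\|_T\le1}g(x)^2,\qquad \rho_{i,T}(x,x')=\sup_{\|g\|_T\le1}|g(x)-g(x')|.$$

Without regressors, $v_T(x)=\sum_l\mu_l\phi_l(x)^2/(1+T\mu_l)$ in terms of the Mercer expansion. We call $Tv_T(x)$ the local effective dimension. It is the leverage function studied by Pauwels, Bach, and Vert (2018), up to scaling.

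**Assumption 1** The $\varepsilon_{il}(x_j)$ are $N(0,\sigma_i^2(x_j))$, mutually independent, and independent of the $M_i$. Moreover, $0<\underline\sigma^2\le\sigma_i^2(x)\le\overline\sigma^2<\infty$.

**Assumption 2** The set $\mathcal X$ is compact and the $M_i$ are independent. Each $\Sigma_i$ is known and continuous, with $\Sigma_i(x,x)>0$. The components of $\mathbf f_i$ are continuous and linearly independent.

**Assumption 3** There are $A,\theta>0$ such that, for all $i$ and all large $T$,

$$\sup_xv_{i,T}(x)\le AT^{-\theta},\qquad \int v_{i,T}^{3/2}dP_X\le A\Big(\int v_{i,T}\,dP_X\Big)^{3/2}.$$

**Assumption 4** For every $\epsilon>0$ there is $A_\epsilon>0$ such that, for all $i$, all large $T$ and all $x$,

$$P_X\{x':\rho_{i,T}(x,x')^2\le\epsilon\,v_{i,T}(x)\}\ge\frac{A_\epsilon}{Tv_{i,T}(x)}.$$

Assumption 4 says that prediction errors are strongly correlated over a region whose probability is the reciprocal of the local effective dimension. Section 4 verifies Assumptions 3 and 4 for three kernel families.

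Positive constants $c,C$ may change from line to line. They may depend on the model, $k$ and $\Delta$, but not on $m$, $n$ or $x$. The notation $\asymp$ means two-sided bounds by constants, which may depend on $n$ when $n$ is declared fixed.

## 3 MAIN RESULTS

We first analyze one design and drop the index $i$. Put

$$\alpha=\frac{n-1}2,\qquad p=\alpha-1=\frac{n-3}2,\qquad s_j=\frac{\sigma^2(x_j)}n,\qquad U_j=\frac{S_j^2}{\sigma^2(x_j)}.$$

The $U_j$ are independent of each other, of $M$, and of the averaged errors $\overline\varepsilon_j$. Each has density $\alpha^\alpha u^{\alpha-1}e^{-\alpha u}/\Gamma(\alpha)$. For $\alpha\ge1$ we have $(\alpha/e)^\alpha\le\Gamma(\alpha+1)\le\alpha^\alpha$, so

$$(u/e)^\alpha\le\Pr(U_j\le u)\le(eu)^\alpha,\qquad 0<u\le1.\tag{2}$$

Let $w_j=1/(s_jU_j)$ and $\|g\|_w^2=\sum_jw_jg(x_j)^2+|g|^2$. Let $\|g\|_{-j}^2$ be the same expression without the $j$-th term. We say that the *rank condition* holds if $\mathbf F$ has rank $q$ after any one row is deleted. These are then Hilbert norms on $\mathbb G$, with reproducing kernels $G_w$ and $G_{-j}$.

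The first lemma rests on the classical correspondence between kriging and splines (Kimeldorf and Wahba 1971).

**Lemma 1** Under Assumptions 1–2 and the rank condition, the plug-in predictor is $\widehat y(x)=\sum_ja_j(x)\overline Y_j$, with $a_j(x)=w_jG_w(x,x_j)$, and the following hold.

(a) Given $U=(U_j)$, the error $\widehat y(x)-y(x)$ is the sum of the independent centered normal variables $D=\sum_ja_jM(x_j)-M(x)$ and $Z=\sum_ja_j\overline\varepsilon_j$. With $\delta=\mathrm{Var}(D\mid U)$, its variance $V$ and the reported MSE $\widehat v=G_w(x,x)$ satisfy

$$V=\delta+\sum_js_ja_j^2,\qquad \widehat v=\delta+\sum_js_jU_ja_j^2.$$

Moreover, $\widehat v$ is nondecreasing in each $U_j$.

(b) We have $a_j(x)=r_j(x)/(U_j+b_j)$, where $r_j(x)=G_{-j}(x,x_j)/s_j$ and $b_j=r_j(x_j)>0$ do not depend on $U_j$.

(c) We have $\widehat v\le\mathrm{MSE}(x)\,\overline U$, where $\overline U=\pi_0+\sum_j\pi_jU_j$. The weights $\pi_0,\dots,\pi_m$ are nonrandom, nonnegative and sum to one, and $\pi_j\le\mathrm{MSE}(x_j)/s_j$ for $j\ge1$. In particular, $\mathrm E\widehat v\le\mathrm{MSE}(x)$.

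*Proof.* By the reproducing property, $g(x)-\sum_ja_jg(x_j)$ is the semi-inner product of $g$ and $G_w(x,\cdot)$. Hence the $a_j$ reproduce the regressors, and $\delta=|G_w(x,\cdot)|^2$. Expanding $G_w(x,x)=\|G_w(x,\cdot)\|_w^2$ gives the formula for $\widehat v$.

Let $a'$ be any weights that reproduce the regressors, with corresponding variance $\delta'$. Cauchy–Schwarz gives $g(x)^2\le(\delta'+\sum_ja_j'^2/w_j)\|g\|_w^2$. Therefore

$$\widehat v=\sup_g\frac{g(x)^2}{\|g\|_w^2}\le\delta'+\sum_js_jU_ja_j'^2.\tag{3}$$

So $a$ gives the best linear unbiased predictor for noise variances $1/w_j$, which is (1). This proves (a).

For (b), the reproducing property gives $G_w(x,\cdot)=G_{-j}(x,\cdot)-a_j(x)G_{-j}(x_j,\cdot)$. Evaluate this at $x_j$ and solve for $a_j$.

For (c), insert the oracle weights $a'_j=G_\circ(x,x_j)/s_j$ in (3), where $G_\circ$ is $G_w$ at $U\equiv1$. Then $\pi_j=s_ja_j'^2/\mathrm{MSE}(x)$, and $G_\circ(x,x_j)^2\le\mathrm{MSE}(x)\,\mathrm{MSE}(x_j)$. ∎

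Next we control the random covariate points and weights. Define

$$\Lambda=\begin{cases}1,&n\ge4,\\ \log m,&n=3,\end{cases}\qquad T=mn\Lambda,\qquad \lambda=n\Lambda\max_i\sup_xv_{i,T}(x),\qquad R=\int v_T\,dP_X.$$

Thus $\lambda$ is the largest local effective dimension divided by $m$. For a large constant $m_0$ and a small constant $c_0$, we require

$$n\ge3,\qquad m\ge m_0,\qquad \lambda\le c_0/\log m.\tag{4}$$

For fixed $n\ge3$, Assumption 3 gives $\lambda=O(m^{-\theta}\log m)$, so (4) holds for all large $m$.

Let $W_j$ be the event that $\|g\|_T^2\le K\|g\|_{-j}^2$ for all $g\in\mathbb G$, where $K$ is the constant in the next lemma. This event does not depend on $U_j$.

**Lemma 2** Under Assumptions 1–4, there are constants $K$, $c_0$, $m_0$ and $c_1\in(0,1/30]$ with the following property. If (4) holds, then with probability at least $1-Cme^{-c/\lambda}$ over $\mathbf X_m$, every design satisfies (a)–(c).

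(a) The rank condition holds, and $cv_T(x)\le\mathrm{MSE}(x)\le C\Lambda v_T(x)$ for all $x$. Also $R\ge c/T$ and $m^{-1}\sum_jv_T(x_j)\le2R$.

(b) $\Pr(\bigcap_jW_j)\ge1-m^{-2}$. For each fixed $g$, $\Pr(\|g\|_w^2\le K\|g\|_T^2)\ge0.9$.

(c) There is a set $\mathcal X_0$ with $\int_{\mathcal X_0}v_T^p\,dP_X\ge\frac12\int v_T^p\,dP_X$, such that every $x\in\mathcal X_0$ has at least $c_1/(n\Lambda v_T(x))$ indices $j$ with $\rho_T(x,x_j)^2\le v_T(x)/(16K^2)$.

*Proof.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices $X_j$ with $\|X_j\|\le L$ and $\sum_j\mathrm EX_j^2\preceq B$. For $t\ge\|B\|^{1/2}+L/3$, it gives

$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le\frac{8\,\mathrm{tr}B}{\|B\|}\exp\Big(-\frac{t^2/2}{\|B\|+Lt/3}\Big).$$

Suppose $\psi_1,\dots,\psi_m$ are independent vectors with $\|\psi_j\|^2\le L\le1/10$ and $\sum_j\mathrm E\psi_j\psi_j^\top\preceq I$. Take $B=L\sum_j\mathrm E\psi_j\psi_j^\top+L\mathbf e\mathbf e^\top$ for a unit vector $\mathbf e$. Then $L\le\|B\|\le2L$ and $\mathrm{tr}B\le2mL$, so

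$$\Pr\Big(\Big\|\sum_j(\psi_j\psi_j^\top-\mathrm E\psi_j\psi_j^\top)\Big\|>\tfrac12\Big)\le16m\,e^{-1/(18L)}.\tag{5}$$

Increasing finite-dimensional projections extend (5) to separable Hilbert spaces.

(a) Apply (5) in $(\mathbb G,\|\cdot\|_T)$, with $\langle\psi_j,g\rangle=\sqrt{n\Lambda}\,g(x_j)$ and $L=\lambda$. With the required probability,

$$\tfrac12\|g\|_T^2\le\|g\|_*^2:=n\Lambda\sum_jg(x_j)^2+|g|^2\le\tfrac32\|g\|_T^2\quad\text{for all }g.\tag{6}$$

Each summand is at most $\lambda\|g\|_T^2$, which gives the rank condition. The bounds on the MSE follow from (6) and the equality in (3) at $U\equiv1$.

Testing the definition of $v_T$ on one fixed nonzero function gives $TR\ge c$. The variables $n\Lambda v_T(x_j)/\lambda$ lie in $[0,1]$ and have total mean $TR/\lambda$. Chernoff's inequality then gives the last claim.

(b) Condition on (6). Let $\omega_j=\min(1/U_j,\tau)$, with $\tau=1$ for $n\ge4$ and $\tau=m^{\theta/2}$ for $n=3$. In the first case, $\mathrm E\omega_j\ge\mathrm E(1+U_j)^{-1}\ge1/2$. In the second, $U_j$ is standard exponential and $\mathrm E\omega_j\ge e^{-1}\log\tau$. So $\mathrm E\omega_j\ge c\Lambda$ in both cases.

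Apply (5) in $(\mathbb G,\|\cdot\|_*)$, with $\langle\psi_j,g\rangle^2=n\Lambda(\omega_j/\mathrm E\omega_j)g(x_j)^2$. We may take $L=4\lambda$ for $n\ge4$ and $L=Cm^{-\theta/2}$ for $n=3$. By (4), with probability at least $1-m^{-2}$,

$$\sum_{l\ne j}\langle\psi_l,g\rangle^2+|g|^2\ge(\tfrac12-L)\|g\|_*^2\quad\text{for all }j\text{ and }g.$$

Since $w_l\ge n\omega_l/\overline\sigma^2\ge cn\Lambda\omega_l/\mathrm E\omega_l$, all the $W_j$ then hold for a suitable $K$.

By (2), all $U_j$ exceed $m^{-2}$ with probability at least $1-e/m$. Also $\mathrm E[U_j^{-1};U_j>m^{-2}]\le3\Lambda$, by direct integration for $n=3$ and by $\mathrm EU_j^{-1}=\alpha/(\alpha-1)$ for $n\ge4$. Markov's inequality and (6) give the second claim, after enlarging $K$. This $K$ depends only on $\theta$ and the variance bounds.

(c) Take $\epsilon=1/(16K^2)$ and $c_1=\min(A_\epsilon/2,1/30)$. For fixed $x$, the number of indices in question is binomial, with mean at least $A_\epsilon/(n\Lambda v_T(x))\ge A_\epsilon/\lambda$. It falls below half its mean with probability at most $e^{-A_\epsilon/(8\lambda)}$. Integrate over $x$ against $v_T^p\,dP_X$ and apply Markov's inequality. ∎

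We turn to the upper bounds. A false selection requires $|\widehat y_i(x)-y_i(x)|\ge\Delta/2$ for some $i$. With $\eta=\Delta^2/32$, Lemma 1(a) bounds the probability of this event, given $U$, by $e^{-4\eta/V}$. The following deterministic inequality isolates the small sample variances:

$$e^{-4\eta/V}\le\frac{\widehat v}{\eta}e^{-\eta/\widehat v}+\frac1\eta\sum_js_ja_j^2\,e^{-\eta U_j/\widehat v}\,\mathbf 1\{U_j<1\}.\tag{7}$$

To prove it, start from $e^{-4\eta/V}\le(V/2\eta)e^{-2\eta/V}$. If $V\le2\widehat v$, the first term in (7) suffices. Otherwise put $u=2\widehat v/V<1$. Lemma 1(a) gives

$$\delta+\sum_{U_j\ge u}s_ja_j^2\le\widehat v/u=V/2,$$

so $V\le2\sum_{U_j<u}s_ja_j^2$. Each index in this last sum satisfies $2\eta/V>\eta U_j/\widehat v$, and (7) follows.

**Proposition 1** Suppose Assumptions 1–2 and the rank condition hold for all designs, and $n\ge6$. There is an absolute constant $C_0$ such that, for every $x$,

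$$\mathrm{PFS}(x)\le C_0\sum_{i=1}^k\Big(\frac{32\,n\,\mathrm{MSE}_i(x)}{\Delta^2}\Big)^{(n-3)/2}.$$

*Proof.* Let $\widehat v_j$ be the value of $\widehat v$ when $U_j$ is set to 1, and let $t_j=s_jr_j^2/(1+b_j)^2$. Neither depends on $U_j$. On $\{U_j<1\}$, we have $\widehat v\le\widehat v_j$ and $s_ja_j^2\le t_j/U_j^2$. For $\alpha\ge5/2$ and $z>0$,

$$\mathrm E\big[U_j^{-2}e^{-\eta U_j/z}\big]\le\frac{\alpha^\alpha\Gamma(\alpha-2)}{\Gamma(\alpha)}\Big(\frac z\eta\Big)^{\alpha-2}\le9\Big(\frac{\alpha z}\eta\Big)^{\alpha-2}.$$

So the $j$-th term of (7) has expectation at most $9\eta^{-1}(\alpha/\eta)^{\alpha-2}\,\mathrm E[t_j\widehat v_j^{\,\alpha-2}]$.

Now compare with the event $\{1\le U_j\le2\}$. Its probability is continuous and positive in $\alpha$ and tends to $1/2$, so it is at least an absolute constant $c_2>0$. On this event, $\widehat v\ge\widehat v_j$ and $s_jU_ja_j^2\ge t_j/4$. Hence

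$$\sum_j\mathrm E[t_j\widehat v_j^{\,\alpha-2}]\le\frac4{c_2}\,\mathrm E\Big[\widehat v^{\,\alpha-2}\sum_js_jU_ja_j^2\Big]\le\frac4{c_2}\,\mathrm E\,\widehat v^{\,p}.$$

For the first term of (7), use $e^{-z}\le(\alpha/z)^{\alpha-2}$. Together these give $\mathrm Ee^{-4\eta/V}\le C_0(\alpha/\eta)^p\,\mathrm E\widehat v^{\,p}$.

Finally, $\mathrm EU_j^p=\Gamma(\alpha+p)/(\alpha^p\Gamma(\alpha))\le2^p$. Lemma 1(c) and Jensen's inequality give $\mathrm E\widehat v^{\,p}\le(2\,\mathrm{MSE}(x))^p$. Use $2\alpha\le n$ and sum over the designs. ∎

Proposition 1 holds for every placement of the covariate points that satisfies the rank condition. For $n\le5$, $\mathrm EU_j^{-2}$ is infinite, and we must also integrate over $x$.

**Proposition 2** In the setting and on the event of Lemma 2, $\widehat{\mathcal P}\le C/\log m$ for $n=3$. For $n=4,5$, $\widehat{\mathcal P}\le C\max_i\int v_{i,T}^p\,dP_X$.

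*Proof.* The complement of $\bigcap_jW_j$ contributes at most $m^{-2}$ per design. The first term of (7) contributes at most $C\Lambda R$, by Lemmas 1(c) and 2(a). Both are at most $C/\log m$ for $n=3$, and at most $CR^p$ for $n=4,5$. It remains to bound the sum in (7) on $\bigcap_jW_j$.

The function $s_jr_j=G_{-j}(\cdot,x_j)$ has $\|s_jr_j\|_{-j}^2=s_jb_j$. On $W_j$, therefore,

$$\int s_jr_j^2\,dP_X\le\frac{Kb_j}T,\qquad b_j\le Cv_T(x_j),\qquad \widehat v(x)\le Kv_T(x).$$

For $\xi\in\{1/2,1\}$ it follows that

$$I_\xi:=\sum_j\mathrm E\Big[\mathbf 1_{W_j}b_j^{-\xi}\int s_jr_j^2\,dP_X\Big]\le\frac CT\sum_jv_T(x_j)^{1-\xi}.$$

Thus $I_1\le Cm/T$, and $I_{1/2}\le CR^{1/2}$ by Lemma 2(a).

For $n=3,4$, the density of $U_j$ gives $\mathrm E(U_j+b)^{-2}\le Cb^{\alpha-2}$ for every $b>0$. By Lemma 1(b), the sum contributes at most $CI_1\le C/\log m$ for $n=3$, and at most $CI_{1/2}\le CR^{1/2}$ for $n=4$. Assumption 3 and the inequality $R^2\le\int v_T^{1/2}dP_X\int v_T^{3/2}dP_X$ give $R^{1/2}\le C\int v_T^{1/2}dP_X$.

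For $n=5$, the density is at most $4u$, and $u(u+b)^{-2}\le u^{-3/4}b^{-1/4}$. Hence

$$\mathrm E\big[(U_j+b)^{-2}e^{-\eta U_j/(Kv_T(x))}\big]\le C\Big(\frac{v_T(x)}b\Big)^{1/4}\le C\Big(\frac{v_T(x)}R\Big)^{1/2}+C\Big(\frac Rb\Big)^{1/2}.$$

The second term contributes at most $CR^{1/2}I_{1/2}\le CR$. For the first, $b_j$ is bounded on $W_j$, so $\mathrm E[U_j(U_j+b_j)^{-2}\mid U_l,\,l\ne j]\ge c$ there. Consequently,

$$\sum_j\mathrm E[\mathbf 1_{W_j}s_jr_j(x)^2]\le C\,\mathrm E\sum_js_jU_ja_j^2\le C\,\mathrm E\widehat v\le Cv_T(x).$$

The first term therefore contributes at most $CR^{-1/2}\int v_T^{3/2}dP_X\le CR$. ∎

We now prove the lower bound.

**Proposition 3** In the setting and on the event of Lemma 2, for every design $i$ and every $x$ in its set $\mathcal X_0$,

$$\mathrm{PFS}(x)\ge c^n\Lambda^{-1}\big(n\,v_{i,T}(x)\big)^{(n-3)/2}.$$

*Proof.* Write $v=v_{i,T}(x)$ and $u=nv$, so that $u\le\lambda\le1/e$. Choose a set $J$ of $\lceil c_1/(\Lambda u)\rceil$ indices as in Lemma 2(c). By the definition of $v$, there is $g$ with $g(x)=1$ and $\|g\|_T^2=1/v$.

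*Step 1: one small sample variance.* For $j\in J$, define

$$A_j=\{U_j\le u\}\cap\{U_l>u\text{ for all }l\in J\setminus\{j\}\}\cap W_j\cap\{\|g\|_{-j}^2\le K/v\}.$$

These events are disjoint. The last three conditions do not involve $U_j$. By (2), the first of these three fails with probability at most $(|J|-1)eu\le ec_1<0.1$. By Lemma 2(b), the other two fail with probabilities at most $m^{-2}$ and $0.1$. Using (2) again,

$$\Pr\Big(\bigcup_{j\in J}A_j\Big)\ge\frac{|J|}2\Big(\frac ue\Big)^\alpha\ge\frac{c_1e^{-\alpha}}{2\Lambda}\,u^p.\tag{8}$$

*Step 2: that point receives a weight bounded away from zero.* Work on $A_j$ and put $z=G_{-j}(x,x)$. Testing with $g$ gives $z\ge v/K$. By $W_j$ and the choice of $J$,

$$\|G_{-j}(x,\cdot)-G_{-j}(x_j,\cdot)\|_{-j}\le\sqrt K\,\rho_T(x,x_j)\le\tfrac14\sqrt{v/K}\le\tfrac14\sqrt z.$$

Hence $G_{-j}(x,x_j)\ge3z/4$ and $G_{-j}(x_j,x_j)\le25z/16$. Also $s_jU_j\le\overline\sigma^2v\le\overline\sigma^2Kz$. Lemma 1(b) yields

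$$a_j(x)\ge\frac{3/4}{\overline\sigma^2K+25/16}=:a_*.$$

So on $A_j$ we have $\mathrm{Var}(Z_i\mid U)\ge a_*^2\underline\sigma^2/n$, while $\mathrm{Var}(D_i\mid U)\le\widehat v\le Kv\le C\lambda$.

*Step 3: the selection is false.* Let $\Omega$ be the event that $\Delta\le y_l(x)-y_i(x)\le2\Delta$ for all $l\ne i$. The $y_l(x)$ are independent normal variables with bounded means, and their variances are bounded above and away from zero. Hence $\Pr(\Omega)\ge c_3>0$, uniformly in $x$.

Fix a design $i'\ne i$. Lemmas 1(c) and 2(a) give $\mathrm ED_{i'}^2\le C\lambda$. Condition on any value of the sample variances of design $i$ in $\bigcup_jA_j$. By Chebyshev's inequality and (4), the event

$$\Omega\cap\{|D_i|\le\Delta\}\cap\{|D_{i'}|\le\Delta\}$$

has conditional probability at least $c_3-C\lambda\ge c_3/2$.

This event is determined by the Gaussian processes and the sample variances. Given those, $Z_i$ and $Z_{i'}$ are independent centered normal variables. By Step 2, the event $\{Z_i>4\Delta,\ Z_{i'}\le0\}$ has conditional probability at least

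$$\tfrac12\Pr\big(N(0,1)>4\Delta\sqrt n/(a_*\underline\sigma)\big)\ge c^n.$$

When all these events occur, $\widehat y_i(x)>y_i(x)+3\Delta\ge\widehat y_{i'}(x)$. Design $i$ is then not selected, although every other design is worse by at least $\Delta$. Multiplying by (8) completes the proof. ∎

**Theorem 1** Suppose Assumptions 1–4 and (4) hold. With probability at least $1-Cme^{-c/\lambda}$ over $\mathbf X_m$, the following statements hold.

(i) For $n\ge4$ and $p=(n-3)/2$,

$$c^n\,n^p\mathcal M_p\ \le\ \widehat{\mathcal P}\ \le\ C^n\,n^p\mathcal M_p.$$

The same bounds hold with $\mathcal M_p$ replaced by $\max_i\int v_{i,mn}^p\,dP_X$.

(ii) For $n=3$, $c/\log m\le\widehat{\mathcal P}\le C/\log m$.

*Proof.* Integrate Proposition 3 over $\mathcal X_0$ and use Lemma 2(c) for the lower bounds. The upper bounds are Propositions 1 and 2. For $n\ge4$, Lemma 2(a) gives $\mathrm{MSE}_i\asymp v_{i,mn}$ uniformly in $x$ and $n$. ∎

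For $c_0$ small enough, the exceptional probability is at most $1/m$. For fixed $n$ it decays faster than every power of $m$, so $\mathrm E_{\mathbf X_m}\widehat{\mathcal P}$ has the same order as $\widehat{\mathcal P}$. At $n=5$, the theorem reads $\widehat{\mathcal P}\asymp\mathcal M_1$: the selection error and the oracle estimation error have the same order.

The oracle predictor behaves very differently. Put $\overline v=\max_i\sup_x\mathrm{MSE}_i(x)$. The normal tail bound gives

$$\mathcal P\le k\exp\big(-\Delta^2/(8\overline v)\big).\tag{9}$$

The next result shows that the gap is caused by the lower tail of the sample variances.

**Theorem 2** Suppose Assumptions 1–2 and the rank condition hold, and $n\ge2$. Fix $\sigma_*>0$ and replace each $S_{ij}^2$ by $\max(S_{ij}^2,\sigma_*^2)$. The resulting IPFS is at most $2k\exp(-c/\overline v)$, where $c$ depends only on $\Delta$, $\sigma_*$, $\underline\sigma$ and $\overline\sigma$.

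*Proof.* Lemma 1 applies with $U_j$ replaced by $\max(U_j,\sigma_*^2/\sigma^2(x_j))$. This variable lies between $\sigma_*^2/\overline\sigma^2$ and $U_j+\sigma_*^2/\underline\sigma^2$. Hence

$$V\le C\widehat v\le C\overline v\,(1+\overline U),$$

where $\overline U$ is formed from the original $U_j$. Let $t=\underline\sigma^2/(8\overline v)$. Lemma 1(c) gives $t\pi_j/\alpha\le n/(8\alpha)\le1/2$, so

$$\mathrm Ee^{t\pi_jU_j}=(1-t\pi_j/\alpha)^{-\alpha}\le e^{2t\pi_j}.$$

Thus $\Pr(\overline U>3)\le e^{-t}$. On the complementary event, $e^{-4\eta/V}\le e^{-c/\overline v}$. Sum over the designs. ∎

## 4 EXAMPLES

We now evaluate Theorem 1 for three kernel families. All designs share the kernel and have a constant trend, and the noise satisfies Assumption 1.

We use the following criterion for Assumption 4. Suppose there are widths $h_1(x),\dots,h_d(x)\in(0,1]$, depending on $T$ and with product $H(x)$, and an exponent $\vartheta>0$ such that

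$$v_T(x)\asymp\frac1{TH(x)},\qquad \rho_T(x,x')^2\le Ct^\vartheta v_T(x)\tag{10}$$

whenever $0<t\le1/8$ and $|x_\ell-x'_\ell|\le th_\ell(x)$ for all coordinates $\ell$. If $P_X$ has a density bounded away from zero on a cube $\mathcal X$, this box has probability at least $ct^dH(x)$. Assumption 4 follows by taking $t$ small.

**1. Periodic kernels.** Let $P_X$ be uniform on $[0,1]$, let $\kappa>0$, and take

$$\Sigma(x,x')=\sum_{l\in\mathbb Z}e^{-|l|^\kappa}\cos(2\pi l(x-x')).$$

Put $N=\log^{1/\kappa}T$. Splitting the Fourier sums at $|l|^\kappa=2\log T$ gives

$$v_T=\frac1T+\sum_{l\ne0}\frac1{T+e^{|l|^\kappa}}\asymp\frac NT,\qquad \rho_T(x,x')^2\le\sum_l\frac{4\pi^2l^2|x-x'|^2}{T+e^{|l|^\kappa}}\le\frac{CN^3|x-x'|^2}T.$$

So Assumption 3 holds, and (10) holds with $h=1/N$. For fixed $n\ge4$,

$$\widehat{\mathcal P}\asymp\Big(\frac{\log^{1/\kappa}m}m\Big)^{(n-3)/2}.$$

For $\kappa<1$, this example meets every assumption of Gao et al. (2019). The kernel is stationary, and its ordered eigenvalues are asymptotic to $\exp(-2^{-\kappa}l^\kappa)$. Its eigenfunctions are uniformly bounded, and constants belong to $\mathbb H$. Lemma 2(a) gives $\overline v\le C\log^{1/\kappa}m/m$, which implies their Assumptions 6 and 7.

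The oracle predictor therefore obeys their bound (iii). The plug-in predictor obeys bound (i) only from $n=5$ on, with equality of order at $n=5$. It obeys neither (ii) nor (iii).

**2. Matérn kernels.** Let $P_X$ have a density bounded above and away from zero on $[-1,1]^d$, and let the smoothness be $\nu>0$. Up to equivalent norms, $\mathbb H$ consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$ (Wendland 2005, Chapter 10). It contains the constants, so $\|g\|_T^2\asymp T\|g\|_{L^2}^2+\|g\|_{\mathbb H}^2$.

The extension operator of Stein (1970) is bounded on $L^2$ and, by interpolation, on $H^{\nu+d/2}$. Hence $\|g\|_T^2$ is equivalent to the least value of $\int\Psi|\widehat{g_e}|^2$ over extensions $g_e$ of $g$, where $\Psi(\omega)=T+(1+|\omega|^2)^{\nu+d/2}$. With $h=T^{-1/(2\nu+d)}$ and $\vartheta=\min(\nu,1)$,

$$v_T(x)\asymp\int\frac{d\omega}{\Psi(\omega)}\asymp\frac1{Th^d},\qquad \rho_T(x,x')^2\le C\int\frac{|\omega\cdot(x-x')|^\vartheta}{\Psi(\omega)}\,d\omega\le\frac C{Th^d}\Big(\frac{|x-x'|}h\Big)^\vartheta.$$

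Assumption 3 and (10) follow. For fixed $n\ge4$,

$$\widehat{\mathcal P}\asymp m^{-\nu(n-3)/(2\nu+d)}.$$

**3. The squared exponential kernel.** Let $\Sigma(x,x')=\exp(-\varphi|x-x'|^2)$, with $P_X$ as in Example 2. Put

$$N=\frac{\log T}{\log\log T},\qquad h_\ell(x)=\frac{\sqrt{1-x_\ell^2}}N+\frac1{N^2}.$$

We reduce the problem to polynomials of degree of order $N$. The same scale and a polynomial approximation appear in the effective-dimension bounds of Janz, Akhavan, and Tsybakov (2026). We need pointwise bounds, and use two known facts.

First, the functions $\sqrt{(2\varphi)^{|\mathbf a|}/\mathbf a!}\;x^{\mathbf a}e^{-\varphi|x|^2}$, $\mathbf a\in\mathbb N_0^d$, form an orthonormal basis of $\mathbb H$ (Steinwart, Hush, and Scovel 2006).

Second, the orthonormal Legendre polynomials $P_l$ satisfy, for $N'\asymp N$,

$$\sum_{l\le N'}P_l(x_\ell)^2\asymp h_\ell(x)^{-1},\qquad \sum_{l\le N'}P_l'(x_\ell)^2\le Ch_\ell(x)^{-3}.\tag{11}$$

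These are the Christoffel function estimates for the weights $1$ and $1-t^2$ (Nevai 1979, Section 6.3). The second uses that $P_l'/\sqrt{l(l+1)}$ is orthonormal for the weight $1-t^2$.

*Upper bounds.* The basis shows that each $g_0\in\mathbb H$ extends to an entire function with $|g_0(z)|\le\|g_0\|_{\mathbb H}e^{2\varphi|\mathrm{Im}\,z|^2}$. By Cauchy's estimate on the polydisc of radius $\sqrt l$, its Taylor coefficients of total degree $l\ge1$ are at most $\|g_0\|_{\mathbb H}e^{2\varphi dl}l^{-l/2}$.

Since $N\log N\sim\log T$, for large $T$ every $g\in\mathbb G$ is within $|g|/T$ in $C^1([-1,1]^d)$ of a polynomial $Q$ of degree at most $\lceil4N\rceil$. In particular, $\|Q\|_{L^2}^2\le C\|g\|_T^2/T$. By (11),

$$Q(x)^2\le\frac{C\|g\|_T^2}{TH(x)},\qquad (\partial_\ell Q(x))^2\le\frac{C\|g\|_T^2}{TH(x)h_\ell(x)^2}.$$

On the box in (10), $|h_\ell(x')-h_\ell(x)|\le\sqrt{2|x_\ell-x_\ell'|}/N\le h_\ell(x)/2$. Therefore $v_T(x)\le C/(TH(x))$ and $\rho_T(x,x')^2\le Ct^2/(TH(x))$.

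*Lower bound.* By (11), there is a polynomial $Q$ of degree at most $N/(2d)$ in each variable with $Q(x)=1$ and $\|Q\|_{L^2}^2\le CH(x)$. Its monomial coefficients are at most $C^N\|Q\|_{L^2}$, because those of $P_l$ grow at most exponentially in $l$. So $g=Qe^{-\varphi|\cdot|^2}$ satisfies

$$\|g\|_{\mathbb H}^2\le C^NN^{N/2}\|Q\|_{L^2}^2\le T\|Q\|_{L^2}^2$$

for large $T$. Hence $v_T(x)\ge c/(TH(x))$, and (10) holds.

The integral of $h_\ell^{-p}$ over $[-1,1]$ has order $N^p$, $N^2\log N$ or $N^{2p-2}$, according as $p<2$, $p=2$ or $p>2$. Together with $\sup_xv_T(x)\asymp N^{2d}/T$, this verifies Assumption 3. For fixed $n$, with $N_m=\log m/\log\log m$,

$$\widehat{\mathcal P}\asymp m^{-(n-3)/2}\times\begin{cases}N_m^{\,d(n-3)/2},&n=4,5,6,\\ N_m^{\,2d}\log^dN_m,&n=7,\\ N_m^{\,d(n-5)},&n\ge8.\end{cases}$$

The change at $n=7$ comes from the boundary of the cube, where the MSE is largest.

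In all three examples, $\widehat{\mathcal P}\asymp1/\log m$ for $n=3$. Theorem 1 also lets $n$ grow. Let $\gamma=\log^{1/\kappa}(mn)$ in Example 1, and $\gamma=(mn)^{d/(2\nu+d)}$ in Example 2. For all $n\ge4$ and all large $m$ with $m\ge C\gamma\log m$, Theorem 1 and (9) give, with probability at least $1-1/m$,

$$-\log\widehat{\mathcal P}=\frac{n-3}2\log\frac m\gamma+O(n),\qquad -\log\mathcal P\ge c\,n\,\frac m\gamma-\log k.$$

Using sample variances thus replaces the factor $m/\gamma$ in the exponent by its logarithm.

## 5 CONCLUSIONS

We determined how far the OSOA false-selection rates extend from known noise variances to sample variances. Under Assumptions 1–4, the plug-in IPFS has the order of the $(n-3)/2$-th moment of the oracle MSE for fixed $n\ge4$, and order $1/\log m$ for $n=3$. In particular, bound (i) of Gao et al. (2019) cannot be improved for plug-in SK with five replications, and bounds (ii) and (iii) do not extend to any fixed $n\ge3$. A fixed floor on the sample variances removes the loss.

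The lower bound concerns the plug-in predictor, and Theorem 2 shows that it does not apply to all procedures. We have not determined the leading constants. Theorem 1 also does not cover $n=2$, non-normal noise, or estimated kernel parameters.
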